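# Fair Learning in SINR Networks at Constant Cost per Link: An Almost-Linear-Time Approximation Scheme in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair learning for combinatorial bandits repeatedly needs a feasible set of arms of large weight. The pick-and-compare algorithm of Wu, Ji and Li makes each round cheap, but in a wireless network of $N$ links it can need exponentially many rounds to become fair. We remove this tradeoff in the physical (SINR) interference model, in any fixed dimension $d$ and for any path-loss exponent $\alpha>d$. Suppose that distances and powers range over polynomially bounded intervals. We give an $N^{1+o(1)}$-time algorithm that returns a feasible set whose expected weight is within a factor $1-\varepsilon$ of every set that is feasible with an SINR margin of $1+\varepsilon$. In polynomial time, no margin is needed. The best published ratios for the general weighted problem grow with the spread of the link lengths. The key step shows that each link needs protection at only $O(\log\log N)$ of the $O(\log N)$ distance scales. The resulting learner uses $O(1)$ operations per link per round. For demands bounded away from zero, it has zero cumulative fairness violation and a $1-\varepsilon$ fraction of the benchmark reward after $N^{o(1)}$ rounds.

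## I. Introduction

In a combinatorial multi-armed bandit with fairness constraints, a learner activates a feasible set of arms in each round. It seeks a large total reward and owes each arm a minimum average reward. The pessimistic-optimistic algorithm [2], [3] meets both goals by solving a maximum-weight problem in every round. In wireless networks, the main application, that problem is expensive. Wu, Ji and Li [1] therefore replaced it by pick-and-compare [4] with $M$ random candidates. Their algorithm, LCFL, costs $O(MN)$ per round, but its guarantees deteriorate with the number of feasible sets, which is exponential in $N$. This loss is real (Remark 2). Can fair learning in a wireless network be both cheap per round and quick to converge?

Calling an optimization oracle rarely [5] does not answer the question, because the oracle must still be implemented. For arbitrary interference patterns there are complexity barriers [6]. We study the standard geometric model, in which interference accumulates and decays with distance [7]. Finding a maximum-weight feasible set is NP-hard here too [8], [9]. Constant-factor approximations are known for unit weights [10], [11] and for special power rules such as linear power (see [14]). For general weights, the best published ratios we know are due to Halldórsson and Tonoyan. They are $O(\log^*\Delta)$ with power control [12] and $O(\log\log\Delta)$ with suitable length-based powers [13], [14], where $\Delta$ is the ratio of the longest to the shortest link. Such ratios guarantee only a small part of the feasible demands.

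A natural tool is Arora's randomly shifted dissection [15]. With $b$ distance scales, a link can be kept only a relative distance $\varepsilon/b$ away from all cell boundaries. Describing interference along a boundary at that resolution takes about $(b/\varepsilon)^{d-1}$ numbers. For $b=\Theta(\log N)$, the resulting dynamic program is far from linear in the plane and superpolynomial in three dimensions. We replace $b$ by $\log b$ in the resolution. Our contributions are as follows.

- We show that each sender and each receiver of a feasible set can be assigned $O(\log b)$ scales, so that interference at a scale assigned to neither party is negligible (cf. Lemma 1).
- We derive an approximation scheme for the maximum-weight feasible set in every fixed dimension, with arbitrary lists of powers. It takes almost linear time with a small SINR margin and polynomial time without one (cf. Proposition 1).
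- We obtain a fair learner with $O(N)$ work per round and a convergence time that is subpolynomial in $N$ (cf. Proposition 2).

Besides [15], we borrow the upward and downward passes of the fast multipole method [16], and the exact treatment of a few large items from knapsack schemes [17]. The learning loop combines known ideas: debts with UCB estimates [2], [3], approximate scheduling [18], reuse of a schedule [19], and exponential weights [20].

*Note on Notation:* $B(x,\rho)$ is the closed Euclidean ball. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $d,\alpha,\beta$ and may change from line to line. Real arithmetic, including powers, logarithms, rounding and drawing a uniform number, has unit cost. Throughout, $0<\varepsilon\le1/2$.

## II. System Model

Fix $d\ge1$, a path-loss exponent $\alpha>d$ and a threshold $\beta>1$. Each of the $N$ arms is a link, with a known sender and receiver in $\mathbb R^d$ and a finite list of allowed powers. A *transmission* $i$ is a link together with one of its powers. It has sender $s_i$, receiver $r_i\ne s_i$, length $\ell_i$ and power $P_i$. Let $\bar N$ be the number of transmissions.

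Let $b\ge3$ be an integer such that distances between distinct endpoints lie in $[1,2^b]$ and powers lie in $[2^{-b},2^b]$. Polynomially bounded ranges correspond to $b=O(\log N)$.

Write $a_{ji}=P_j|s_j-r_i|^{-\alpha}$, and let $\nu\ge0$ be the noise. A set $\mathcal X$ of transmissions is *$\beta$-feasible* if
$$a_{ii}\ge\beta\Big(\nu+\sum_{j\in\mathcal X\setminus\{i\}}a_{ji}\Big)\qquad\forall i\in\mathcal X. \tag{1}$$
Since $\beta>1$, no two members of such a set share an endpoint. Given weights $W_i\ge0$, let $\mathrm{OPT}(\beta)$ be the largest weight of a $\beta$-feasible set. Let $\mathcal S\subseteq\{0,1\}^N$ be the link sets of the $\beta$-feasible sets. Let $\mathcal S_\varepsilon\subseteq\mathcal S$ be those of the $(1+\varepsilon)\beta$-feasible sets.

Rewards are as in [1]. In round $t\ge 0$ the learner plays $\mathbf S(t)\in\mathcal S$ and observes a Bernoulli reward $X_n(t)$ from each active arm $n$. Rewards are i.i.d. over time with unknown means $\mu_n>0$. Arm $n$ demands average reward $\lambda_n>0$, and $\lambda_{\min}=\min_n\lambda_n$. For a comparison family $\mathcal S'\in\{\mathcal S_\varepsilon,\mathcal S\}$, the best fair reward per round is
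$$R^*(\mathcal S')=\max\{\boldsymbol\mu\cdot\mathbf x:\ \mathbf x\in\operatorname{conv}\mathcal S',\ \mu_nx_n\ge\lambda_n\ \forall n\}.$$
The demands *have slack in $\mathcal S'$* if some $\mathbf x^\circ\in\operatorname{conv}\mathcal S'$ satisfies $\mu_nx^\circ_n\ge(1+\varepsilon)\lambda_n$ for all $n$.

## III. Algorithm Design

The scheduler has a *fast mode*, which uses the margin, and an *exact mode*, which does not. Set $k=1$ in fast mode and $k=1+\lceil64/\varepsilon^2\rceil$ in exact mode. Let $\delta=c\varepsilon^3$ for a small constant $c$.

### A. Dissection and rounded gains

Translate the endpoints into $[0,2^b]^d$. The root cell is $[0,2^{b+1})^d-\mathbf v$, with $\mathbf v$ uniform in $[0,2^b)^d$. Split cells into $2^d$ children until their diameter is below 1, and keep only cells that contain an endpoint. The tree has depth $m=b+O(1)$, and each leaf contains one point.

Let $\partial_h(x)$ be the distance from $x$ to the boundary of its cell of side $h$. Let $h(x,y)$ be the largest side at which $x$ and $y$ lie in different cells. Put $\eta=\delta/m$.

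- A point $x$ is *padded* if $\partial_h(x)\ge\eta h$ for every cell side $h\le2^b$.
- A pair $x,y$ is *cut early* if $|x-y|<\delta\,h(x,y)$.

Divide each cell of side $h$ into *pixels* of side $\gamma h$. Here $\gamma$ is a power of two, fixed in Appendix B, with $1/\gamma=O(k\delta^{-2}\log(kb/\delta))$. For points $s,r$ with $h=h(s,r)$, let $p,p'$ be their pixels in the cells of side $h$. The *rounded gain* is
$$g(s,r)=\max\{\operatorname{dist}(p,p'),\ \eta h\}^{-\alpha}.$$
If $r$ is padded, then $g(s,r)\ge|s-r|^{-\alpha}$. If $s$ lies outside a cell $v$, then $g(s,\cdot)$ is constant on each pixel $p$ of $v$. We write $g(s,p)$ for this value.

### B. Plans

Each cell $u$ has a *pool* of transmissions, specified in Algorithm 1. A *plan* gives each cell a list $\mathcal Z_u$ of at most $K$ members of its pool. The bound $K=\varepsilon^{-O(1)}$ is fixed in Appendix E.

A transmission $j$ is *offered* to a cell $v$ in two cases: it is listed at a sibling of $v$ that contains $s_j$, or it is listed at the parent of $v$ and $s_j$ is outside that parent. A plan must obey two rules.

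1. If $j\in\mathcal Z_u$, $s_j\in u$ and $u$ is not a leaf, then $j$ is listed at the child containing $s_j$. A leaf lists at most one transmission sent from its point.
2. If $j\in\mathcal Z_v$ and $s_j\notin v$, then $j$ is offered to $v$.

A transmission is *active* if it is listed at the leaf of its sender. By the rules, every listed transmission is active. Listed transmissions are treated exactly, and the others only through two sums. For a pixel $p$ of $u$, define
$$\Pi_u[p]=\sum_{j\text{ active},\ j\notin\mathcal Z_u,\ s_j\in p}P_j,\qquad F_u[p]=\sum_{j\text{ active},\ j\notin\mathcal Z_u,\ s_j\notin u}P_j\,g(s_j,p).$$
Then $\Pi=0$ at the leaves and $F=0$ at the root. Let $v$ be a child of $u$, of side $h$. For a pixel $p\subseteq v$ of $u$,
$$\Pi_u[p]=\sum_{p'\subseteq p}\Pi_v[p']+\sum_{j\in\mathcal Z_v\setminus\mathcal Z_u,\ s_j\in p}P_j. \tag{2}$$
For a pixel $p$ of $v$ inside the pixel $p^+$ of $u$,
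$$F_v[p]=F_u[p^+]+\sum_{v',\,p'}\frac{\Pi_{v'}[p']}{\max\{\operatorname{dist}(p,p'),\eta h\}^{\alpha}}+\sum_{j\text{ offered to }v,\ j\notin\mathcal Z_v}P_j\,g(s_j,p). \tag{3}$$
Here $v'$ ranges over the siblings of $v$, and $p'$ over the pixels of $v'$. Let $\hat\Pi,\hat F$ be computed by (2) and (3) with each nonzero result rounded up to an integer power of $1+\delta/m$.

Let $u$ be the leaf of $r_i$, and let $p$ be the pixel of $u$ containing $r_i$. The plan *certifies* $i$ if $r_i$ is padded, no active transmission is sent from $r_i$, $i\in\mathcal Z_u$, and
$$a_{ii}\ge\beta\Big(\nu+\hat F_u[p]+\sum_{j\in\mathcal Z_u\setminus\{i\}}a_{ji}\Big). \tag{4}$$
The *value* of a plan is the total weight that it certifies.

> **Algorithm 1: Scheduler**
>
> 1. In fast mode, compute the sets $\mathcal K$ and $\mathcal G$ of Lemma 4.
> 2. Draw the dissection. In fast mode, the pool of a cell of side $h$ consists of the members of $\mathcal K$ that have an endpoint in the cell and length at least $\delta h$. In exact mode, every pool contains all transmissions.
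> 3. Find a plan of maximum value by dynamic programming and return its certified transmissions. In fast mode, return $\mathcal G$ instead if it is heavier.

### C. The learning loop

Put $\kappa=\varepsilon^2/20$. Let $L$ be a positive integer such that Algorithm 1, run with accuracy $\kappa$, takes at most $NL$ operations. Put $\xi=\kappa/(4L)$. The debt and the price of arm $n$ are
$$D_n(t)=(1+\kappa)\lambda_nt-\sum_{t_1<t}S_n(t_1)X_n(t_1),\qquad y_n(t)=\lambda_ne^{\xi D_n(t)}.$$
Let $H_n(t)$ be the number of pulls of arm $n$ before round $t$, and let $\bar\mu_n(t)$ be their mean reward. The UCB estimate is
$$w_n(t)=\min\Big\{1,\ \bar\mu_n(t)+\sqrt{3\log t/(2H_n(t))}\Big\},$$
with $w_n(t)=1$ when $H_n(t)=0$.

> **Algorithm 2: Fair learner**
>
> Divide time into frames of $L$ rounds, and play the empty set in the first frame. At the start $t$ of each frame, give every transmission of link $n$ the weight $y_n(t)+w_n(t)$. Run Algorithm 1 on these weights with accuracy $\kappa$ and fresh randomness, performing $N$ of its operations per round. Play its output throughout the next frame.

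## IV. Performance Analysis

Rounded gains are accurate unless a sender and a receiver are close together on opposite sides of a cell boundary. Removing links near boundaries cures this, but at resolution $\gamma$ a link can afford that risk at only about $\log b$ scales.

Neither side can bear the cost alone. A receiver can collect substantial interference from every scale, and a sender can matter to different receivers at every scale. The first lemma shows that the cost can always be divided between them. A *scale* is a number $2^z\le2^b$ with $z\in\mathbb Z$.

**Lemma 1 (Few scales).** *Let $\mathcal X$ be $\beta$-feasible and let $\tau\in(0,1)$. Suppose each $i\in\mathcal X$ has a set $\mathcal E_i\subseteq\mathcal X$ and a number $\Theta_i$ with*
$$|\mathcal E_i|\le k,\qquad\sum_{j\in\mathcal X\setminus\mathcal E_i}a_{ji}\le\Theta_i. \tag{5}$$
*Then there are sets of scales $\mathcal A_i,\mathcal B_i$ with $|\mathcal A_i|+|\mathcal B_i|\le Ck\log(kb/\tau)$ such that, for every $i\in\mathcal X$ and every scale $\rho\notin\mathcal B_i$,*
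$$\sum\big\{P_j:\ j\in\mathcal X\setminus\mathcal E_i,\ |s_j-r_i|\le\rho,\ \rho\notin\mathcal A_j\big\}\le\tau\,\Theta_i\,\rho^\alpha. \tag{6}$$

*Proof:* A receiver takes its largest significant scales. A sender takes the first scales at which it lies deep inside the significant range of some receiver. Because $\alpha>d$, such senders carry a negligible share of the power at all larger scales. The details are in Appendix A. ∎

The algorithm never computes these sets. They serve to show that rounding loses little on an optimal solution.

**Lemma 2 (Accuracy of rounded gains).** *Let $\mathcal X,\mathcal E_i,\Theta_i$ be as in Lemma 1, fixed before the dissection is drawn. One can call some members of $\mathcal X$ safe, depending on the dissection, so that:*

1. *each $i$ is safe with probability $1-O(\delta)$;*
2. *for every safe $i$,*
$$\sum_{j\text{ safe},\ j\notin\mathcal E_i}\big(P_j\,g(s_j,r_i)-a_{ji}\big)^+\le C\delta\,\Theta_i.$$

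*Moreover, a fixed point is unpadded with probability $O(\delta)$, and a fixed pair is cut early with probability $O(\delta)$. A pair that is not cut early has $g(s,r)\le(1+C\delta)|s-r|^{-\alpha}$.*

*Proof:* See Appendix B. ∎

**Lemma 3 (Plans).** *Every plan satisfies $F\le\hat F\le e^{2\delta}F$, and its certified transmissions form a $\beta$-feasible set. If all pools have size at most $Z$, a plan of maximum value can be found in time $\bar N(Z+1)^{O(K)}(b/\delta)^{O(\gamma^{-d})}$.*

*Proof:* See Appendix C. ∎

Almost linear time also requires small pools. Fix an unshifted dyadic grid. The *home* $Q_i$ of $i$ is the cube of this grid that contains $s_i$ and has side $\sigma_i\in(\ell_i/2,\ell_i]$.

**Lemma 4 (Few candidates).** *In time $\bar N(b/\delta)^{O(1)}$ one can compute a $\beta$-feasible set $\mathcal G$ and a set $\mathcal K$ with $(b/\delta)^{O(1)}$ transmissions per home, such that one of the following holds.*

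1. *$\mathcal G$ has weight at least $\mathrm{OPT}((1+\varepsilon)\beta)$.*
2. *$\mathcal K$ contains a $(1+\varepsilon/2)\beta$-feasible set of weight at least $(1-\delta)\,\mathrm{OPT}((1+\varepsilon)\beta)$.*

*Proof:* See Appendix D. ∎

We can now state the main result. For a large enough constant $C$, let
$$\Gamma=\exp\big(\varepsilon^{-C}(\log b)^{d+1}\big).$$

**Proposition 1 [Approximation Scheme].** *Algorithm 1 always returns a $\beta$-feasible set.*

*(a) In fast mode, it takes time at most $\bar N\,\Gamma$, and its expected weight is at least $(1-\varepsilon)\,\mathrm{OPT}((1+\varepsilon)\beta)$.*

*(b) In exact mode, it takes time at most $\bar N^{\varepsilon^{-C}}\Gamma$, and its expected weight is at least $(1-\varepsilon)\,\mathrm{OPT}(\beta)$.*

*Proof:* In fast mode, the margin absorbs the error in Lemma 2. In exact mode, the strongest interferers are listed, and deleting a few transmissions at random makes room for the error on the rest. See Appendix E. ∎

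**Remark 1.** 1) For fixed $\varepsilon$, we have $\Gamma=N^{o(1)}$ whenever $\log b=o((\log N)^{1/(d+1)})$. This includes polynomial and quasi-polynomial ranges of distances and powers. 2) No assumption is made on the density of links or on how power depends on length. 3) Keeping one allowed power from each interval $[(1+\varepsilon)^z,(1+\varepsilon)^{z+1})$ changes each SINR by a factor of at most $(1+\varepsilon)^2$. Part (a) therefore covers continuous power control within the given range, with margin $(1+\varepsilon)^3$ and $\bar N=O(Nb/\varepsilon)$.

**Proposition 2 [Reward and Zero Cumulative Fairness Violations].** *Let $\mathcal S'=\mathcal S_\varepsilon$ in fast mode and $\mathcal S'=\mathcal S$ in exact mode. Suppose that the demands have slack in $\mathcal S'$. Algorithm 2 plays only sets in $\mathcal S$ and uses $O(N)$ operations per round. There is a*
$$T_0=O\left(\Big(\frac{L}{\varepsilon^4\lambda_{\min}}+\frac1{\varepsilon^2\lambda_{\min}^2}\Big)\log\frac{NL}{\varepsilon\lambda_{\min}}\right)$$
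*such that, for every $T\ge T_0$,*
$$\sum_{t<T}\mathbb E[S_n(t)X_n(t)]\ge\lambda_nT\quad\forall n,\qquad\sum_{t<T}\sum_n\mathbb E[S_n(t)X_n(t)]\ge(1-\varepsilon)\,T\,R^*(\mathcal S').$$

*Proof:* See Appendix F. ∎

**Remark 2.** LCFL can need exponentially many rounds in this model. Place $N$ links so far apart that every subset is feasible, and let $\mu_n=1$ and $\lambda_n=3/4$. By Hoeffding's inequality, a uniform subset has more than $2N/3$ links with probability at most $e^{-N/18}$. Started from the empty set, LCFL plays only subsets that it has drawn. Its expected reward in each of the first $T$ rounds is thus at most $2N/3+NMTe^{-N/18}$. Some demand is therefore violated at every horizon $1\le T<e^{N/18}/(12M)$.

Table I compares the algorithms for fixed $\varepsilon$ and $\lambda_{\min}$, with $b$ and $\bar N/N$ polylogarithmic in $N$.

| Algorithm | Work per round | Zero violation point | SINR margin of benchmark |
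|---|---|---|---|
| LCFL [1] | $O(MN)$ | $e^{\Omega(N)}/M$ in the worst case | none |
| Algorithm 2, exact mode | $O(N)$ | $N^{O(1)}$ | none |
| Algorithm 2, fast mode | $O(N)$ | $N^{o(1)}$ | $1+\varepsilon$ |

*Table I: Performance tradeoff.*

## V. Conclusion

Under physical interference, fair learning can combine linear work per round with fast convergence and a reward arbitrarily close to the benchmark. The reason is structural: each link of a feasible set needs protection at very few scales, in any dimension below the path-loss exponent.

The result has limits. It gives a $1-\varepsilon$ fraction of the benchmark reward, not vanishing average regret. The algorithm is centralized, and its running time is quasi-polynomial in the word length $b$. The dependence on $\varepsilon$ is too large for direct use, and we report no simulations.

## Appendix A: Proof of Lemma 1

Let $\theta$ be the largest power of two with $\theta^{\alpha-d}\le c\tau^2/(kb)$, for a small constant $c$. In particular, $\theta\le1/2$ and $\theta^\alpha\le\tau/2$. For a region $U$, let $\pi_i(U)$ be the total power of the $j\in\mathcal X\setminus\mathcal E_i$ with $s_j\in U$. By (5),
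$$\pi_i(B(r_i,\rho))\le\Theta_i\rho^\alpha\qquad\forall\rho>0. \tag{7}$$

**Scales of receivers.** Call a scale $\rho$ *significant* for $i$ if $\pi_i(B(r_i,\rho))>\tau\Theta_i\rho^\alpha$. Significant scales lie in $\{1,2,4,\dots,2^b\}$, and (6) is immediate at all other scales.

Let $\rho_1$ be the largest significant scale. Let $\rho_{l+1}$ be the largest significant scale that is at most $\theta\rho_l$. Stop after $\rho_{k+1}$, or when no such scale exists. Let $\mathcal B_i$ consist of the scales in $\bigcup_l(\theta\rho_l,\rho_l]$.

If fewer than $k+1$ scales were chosen, $\mathcal B_i$ contains every significant scale. Otherwise, call $i$ *long* and put $R_i=\theta\rho_{k+1}$. Every significant scale outside $\mathcal B_i$ is then at most $R_i$. A long $i$ has $k+1$ disjoint annuli $B(r_i,\rho_l)\setminus B(r_i,\theta\rho_l)$. By (7), the senders in annulus $l$ have total power at least
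$$(\tau-\theta^\alpha)\Theta_i\rho_l^\alpha\ge\tfrac12\tau\Theta_i\rho_l^\alpha. \tag{8}$$

**Scales of senders.** Given $j$, consider the long $\omega\in\mathcal X$ with $j\notin\mathcal E_\omega$ and $|s_j-r_\omega|\le R_\omega$. If there are none, put $\mathcal A_j=\emptyset$. Otherwise, let $\omega(j)$ be one that minimizes the distance, and put $t_j=|s_j-r_{\omega(j)}|$. Let $\mathcal A_j$ consist of the scales in $[t_j,t_j/\theta)$.

Then $|\mathcal A_i|+|\mathcal B_i|\le(k+2)\log_2(1/\theta)$, which is the required size.

**A volume bound.** Let $\mathcal J'$ be a set of transmissions whose senders lie in a cube of side $h$, with $t_j\le\theta h$ for all $j\in\mathcal J'$. We claim that
$$\sum_{j\in\mathcal J'}P_j\le Ck\,\theta^{\alpha-d}h^\alpha\max_{j\in\mathcal J'}\Theta_{\omega(j)}. \tag{9}$$
Split the cube into $\theta^{-d}$ subcubes of side $\theta h$. In one subcube, let $j$ be the most powerful member of $\mathcal J'$, and put $\omega=\omega(j)$. The subcube lies within distance $(1+\sqrt d)\theta h$ of $r_\omega$. By (7), its members outside $\mathcal E_\omega$ have total power at most $C\Theta_\omega(\theta h)^\alpha$. These members include $j$. At most $k$ members lie in $\mathcal E_\omega$, and each has power at most $P_j$. Summing over the subcubes gives (9).

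**Proof of (6).** It remains to treat a long $i$ and a scale $\rho\le R_i$. Let $\mathcal J$ be the set summed in (6), and let $j\in\mathcal J$. Since $i$ was a candidate for $\omega(j)$, we have $t_j\le\rho$. Since $\rho\notin\mathcal A_j$, in fact $t_j\le\theta\rho$.

One of the $k+1$ annuli of $\omega(j)$ contains no sender from $\mathcal E_i$. Let $h_j$ be its outer radius. Then $t_j\le R_{\omega(j)}\le\theta h_j$, so this annulus lies in $B(s_j,2h_j)$. By (8),
$$\Theta_{\omega(j)}\le\frac{2\,\pi_i(B(s_j,2h_j))}{\tau\,h_j^\alpha}. \tag{10}$$

We split $\mathcal J$ into at most $b+1$ groups.

The first group consists of the $j$ with $h_j\ge\rho$. For these, $B(s_j,2h_j)\subseteq B(r_i,3h_j)$, so (7) and (10) give $\Theta_{\omega(j)}\le C\Theta_i/\tau$. Apply (9) to a cube of side $2\rho$ containing $B(r_i,\rho)$. The group has total power at most
$$Ck\,\theta^{\alpha-d}\,\tau^{-1}\,\Theta_i\rho^\alpha. \tag{11}$$

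Each other group consists of the $j$ with $h_j=h$, for one scale $1\le h<\rho$. Tile space by cubes $Q$ of side $h$, and let $5Q$ be the concentric cube of side $5h$. By (9) and (10), the members with sender in $Q$ have total power at most
$$Ck\,\theta^{\alpha-d}\,\tau^{-1}\,\pi_i\big(5Q\cap B(r_i,3\rho)\big).$$
The cubes $5Q$ have bounded overlap. Summing over $Q$ and using (7) gives the bound (11) again.

The total is at most $Ckb\,\theta^{\alpha-d}\tau^{-1}\Theta_i\rho^\alpha$. By the choice of $\theta$, this is at most $\tau\Theta_i\rho^\alpha$. ∎

## Appendix B: Proof of Lemma 2

For each side $h\le2^b$, the cells belong to a uniformly shifted grid. Hence $\Pr\{\partial_h(x)\le t\}\le2dt/h$, and this grid separates $x$ from $y$ with probability at most $d|x-y|/h$. Summing over sides, a point is unpadded with probability at most $2dm\eta=2d\delta$. Summing over $h>|x-y|/\delta$, a pair is cut early with probability at most $2d\delta$.

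Apply Lemma 1 with $\tau=\delta\eta^\alpha/m$. Let $q\ge1$ be its bound on $|\mathcal A_i|+|\mathcal B_i|$, so that $q=O(k\log(kb/\delta))$. Let $\varphi$ be the largest power of two below $\delta/q$. Let $\gamma$ be the largest power of two that is at most $\delta\varphi/(2\sqrt d)$. These numbers do not depend on $\mathcal X$.

Call $i$ *safe* if, for every cell side $h\le2^b$,
$$\varphi h\in\mathcal A_i\ \Rightarrow\ \partial_h(s_i)>\varphi h,\qquad\varphi h\in\mathcal B_i\ \Rightarrow\ \partial_h(r_i)>\varphi h.$$
This fails with probability at most $2d\varphi q\le2d\delta$.

Consider a pair $s,r$ with $h=h(s,r)$ and $|s-r|>\varphi h$. Their pixels are at distance at least $|s-r|-2\sqrt d\,\gamma h\ge(1-\delta)|s-r|$. Hence $g(s,r)\le(1+C\delta)|s-r|^{-\alpha}$. Since $\varphi<\delta$, this covers all pairs that are not cut early. By (5), pairs of this kind contribute at most $C\delta\Theta_i$ to the sum in the lemma.

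Now fix a safe $i$ and a side $h$. Consider the safe $j\notin\mathcal E_i$ with $h(s_j,r_i)=h$ and $|s_j-r_i|\le\varphi h$. For any such $j$, both $s_j$ and $r_i$ are within $\varphi h$ of the boundaries of their cells. Safety then gives $\varphi h\notin\mathcal A_j$ and $\varphi h\notin\mathcal B_i$. By (6), these $j$ have total power at most $\tau\Theta_i(\varphi h)^\alpha$. Each has $g(s_j,r_i)\le(\eta h)^{-\alpha}$. Over all $m$ sides, they contribute at most $m\tau\eta^{-\alpha}\Theta_i=\delta\Theta_i$. ∎

## Appendix C: Proof of Lemma 3

The recursions (2) and (3) have nonnegative coefficients, and each term passes through at most $2m$ roundings. Hence $F\le\hat F\le e^{2\delta}F$.

Suppose $i$ is certified. Every other active transmission is either listed at the leaf of $r_i$ or counted in $F$ there. Since $r_i$ is padded, rounded gains are at least the true gains. So (4) implies (1) for $i$ against all active transmissions, and hence against the certified ones.

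Label each cell $u$ by $(\mathcal Z_u,\hat\Pi_u,\hat F_u)$. There are $2^{O(b)}$ endpoints, and each sends at most one active transmission. Every nonzero entry therefore lies between $2^{-O(b)}$ and $2^{O(b)}\eta^{-\alpha}$, so it has $(b/\delta)^{O(1)}$ possible values. A cell thus has at most $(Z+1)^K(b/\delta)^{O(\gamma^{-d})}$ labels.

The two rules and the rounded recursions involve only a cell and its at most $2^d$ children. Labelings that satisfy them, with $\hat\Pi=0$ at the leaves and $\hat F=0$ at the root, correspond exactly to plans. The value of a plan is a sum of functions of the leaf labels.

For each cell and label, compute the best value in the subtree by trying all tuples of child labels. There are at most $2\bar N(m+1)$ cells, which gives the time bound. ∎

## Appendix D: Proof of Lemma 4

We use two standard facts about a $\beta$-feasible set.

**(F1)** *At most $C(1+R/\ell)^d$ members of length at least $\ell$ have an endpoint in a given ball of radius $R$.*

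It suffices to bound the number with an endpoint in a set of diameter $\ell$. Among members with sender there, take $i$ of least power. Every other such $j$ has $|s_j-r_i|\le2\ell_i$, so $a_{ji}\ge2^{-\alpha}a_{ii}$. Among members with receiver there, take $i$ with least $a_{ii}$. Every other such $j$ has $|s_j-r_i|\le2\ell_j$, so $a_{ji}\ge2^{-\alpha}a_{jj}\ge2^{-\alpha}a_{ii}$. In each case, (1) allows at most $2^\alpha$ such $j$.

**(F2)** *Distinct members satisfy $|s_j-r_i|\ge\min\{\ell_i,\ell_j\}/3$.*

Multiplying $a_{ii}\ge a_{ji}$ and $a_{jj}\ge a_{ij}$ gives $|s_j-r_i|\,|s_i-r_j|\ge\ell_i\ell_j$. Now use $|s_i-r_j|\le\ell_i+\ell_j+|s_j-r_i|$.

**The set $\mathcal G$.** Discard the transmissions that are not $(1+\varepsilon)\beta$-feasible on their own. Choose a heaviest transmission from each home. Let $\psi$ be the measure that places its weight at the center of that home, and let $\|\psi\|$ be the total mass. By (F1), the members of a $(1+\varepsilon)\beta$-feasible set whose home centers lie in a region $U$ have weight at most $C\psi(U)$.

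Group the chosen transmissions by $\sigma_i$, by $\lfloor\log_2P_i\rfloor$, and by the grid coordinates of $Q_i$ modulo $G=\lceil C/\varepsilon\rceil$. Within a group, the interference at $r_i$ is at most
$$\sum_{z\in\mathbb Z^d\setminus\{0\}}2P_i\big((G\|z\|_\infty-3)\sigma_i\big)^{-\alpha}\le\frac{\varepsilon\,a_{ii}}{2\beta}.$$
The series converges because $\alpha>d$. Also $\nu\le a_{ii}/((1+\varepsilon)\beta)$, so each group is $\beta$-feasible. Let $\mathcal G$ be the heaviest group. Its weight satisfies
$$W(\mathcal G)\ge c\,\varepsilon^db^{-2}\|\psi\|. \tag{12}$$

**The set $\mathcal K$.** Let $\Lambda$ be the least odd integer with $\Lambda\ge6/\delta$. For a cube $U$, let $U^*$ be the concentric cube with $\Lambda$ times its side. Put $\zeta=c\,\delta\,\varepsilon^db^{-3}\Lambda^{-d}$.

Let $x$ be an endpoint of $i$. Its *resolution cube* is the largest dyadic cube $U\ni x$ of side at most $\delta\sigma_i$ that satisfies at least one of these conditions:

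- $U$ is *light*, meaning $\psi(U^*)\le\zeta\,\psi(Q_i^*)$;
- $U$ has diameter below 1.

The *type* of $i$ consists of its home, its two resolution cubes, and $\lfloor\log_{1+\delta}P_i\rfloor$. Let $\mathcal K$ contain a heaviest transmission of each type.

Fix a home $Q$. There are $O(\delta^{-d})$ possible resolution cubes of the largest allowed side. Any other resolution cube has a parent $U$ with $\psi(U^*)>\zeta\psi(Q^*)$ and $U^*\subseteq Q^*$. The cubes $U^*$ of a given side overlap at most $\Lambda^d$ times, so there are at most $\Lambda^d/\zeta$ such parents of each side. Hence $Q$ has $(b/\delta)^{O(1)}$ types.

Store the masses of the dyadic cubes in a trie. Each $U^*$ is a union of $\Lambda^d$ dyadic cubes, so all types can be computed in the stated time.

**Quality of $\mathcal K$.** Let $\mathcal X$ attain $\mathrm{OPT}((1+\varepsilon)\beta)$, and suppose that $\mathcal G$ is lighter than $\mathcal X$. For each light resolution cube $U$ of a member of $\mathcal X$, delete all members whose home center lies in $U^*$. By (F1) and (12), the deleted weight is at most
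$$C\zeta\sum_{i\in\mathcal X}\psi(Q_i^*)\le C\zeta\,b\,\Lambda^d\|\psi\|\le\delta\,W(\mathcal G)\le\delta\,W(\mathcal X).$$

Replace each survivor by the member of $\mathcal K$ of the same type. No weight decreases. An endpoint whose resolution cube has diameter below 1 does not move.

Let $x$ be an endpoint of a survivor $i$ with a light resolution cube $U$ of side $t$. It moves by at most $\sqrt d\,t$, and $t\le\delta\ell_i$. Let $y$ be an endpoint of another survivor $j$, where one of $x,y$ is a sender and the other a receiver. We claim that $|x-y|\ge t/(3\delta)$.

Otherwise, (F2) gives $\min\{\ell_i,\ell_j\}<t/\delta\le\ell_i$, so $\ell_j<t/\delta$. The home center of $j$ is then within $\ell_\infty$-distance
$$t/2+|x-y|+3\ell_j/2<3t/\delta$$
of the center of $U$. It therefore lies in $U^*$, and $j$ was deleted. This is a contradiction.

Thus every sender-receiver distance among the survivors changes by a factor $1\pm O(\delta)$, and so does every power. The inequalities (1) hold for the replacements with threshold $(1+\varepsilon/2)\beta$. This threshold exceeds 1, so the replacements are distinct. ∎

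## Appendix E: Proof of Proposition 1

The output is feasible by Lemmas 3 and 4. Also $(b/\delta)^{O(\gamma^{-d})}=\exp(\varepsilon^{-O(1)}(\log b)^{d+1})$. It remains to bound the pools and to exhibit a good plan.

### Fast mode

Consider a cell of side $h$. For each home side, the members of its pool have $O(\delta^{-d})$ possible homes, because they have length at least $\delta h$. By Lemma 4, pools have size $(b/\delta)^{O(1)}$. Take $K=\lceil C\delta^{-d}\rceil$. Lemma 3 then gives the running time.

If the first case of Lemma 4 holds, we are done. Otherwise, let $\mathcal X\subseteq\mathcal K$ be the set from the second case. Apply Lemma 2 with $\mathcal E_i=\{i\}$ and $\Theta_i=\sum_{j\in\mathcal X\setminus\{i\}}a_{ji}$. Let $\mathcal X'$ consist of the safe $i$ such that $r_i$ is padded and the pair $s_i,r_i$ is not cut early. Each $i$ belongs to $\mathcal X'$ with probability $1-O(\delta)$.

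Let $\mathcal Z_u$ list the members of $\mathcal X'$ with exactly one endpoint in $u$. If $u$ has side $h$, such a member has $\ell_i\ge\delta\,h(s_i,r_i)\ge\delta h$. It therefore belongs to the pool, and (F1) gives $|\mathcal Z_u|\le K$. Both rules hold, and the active set is $\mathcal X'$.

For $i\in\mathcal X'$, the leaf of $r_i$ lists only $i$. By Lemmas 2 and 3, the estimate in (4) satisfies
$$\hat F\le e^{2\delta}(1+C\delta)\Theta_i\le(1+\varepsilon/2)\Theta_i.$$
Since $\mathcal X$ is $(1+\varepsilon/2)\beta$-feasible, (4) holds. The plan certifies all of $\mathcal X'$, which proves (a).

### Exact mode

Pools have size $\bar N$, so the running time follows from Lemma 3 once $K=\varepsilon^{-O(1)}$.

Let $\mathcal X$ attain $\mathrm{OPT}(\beta)$. Let $\mathcal E_i$ consist of the $k$ members $j$ with the largest $a_{ji}$, or of all members if there are fewer. It contains $i$, because $\beta>1$. Let $z_i$ be the largest $a_{ji}$ with $j\in\mathcal X\setminus\mathcal E_i$, or 0 if there is none. Put
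$$\Theta_i=\sum_{j\in\mathcal X\setminus\{i\}}\min\{a_{ji},z_i\}.$$
Then (5) holds, and $(k-1)z_i\le\Theta_i<a_{ii}$.

**Making room.** Drop each member of $\mathcal X$ independently with probability $\varepsilon/4$. Let $Y_i$ be the sum of $\min\{a_{ji},z_i\}$ over the dropped $j\ne i$. It has mean $\varepsilon\Theta_i/4$ and variance at most $\varepsilon z_i\Theta_i/4$. By Chebyshev's inequality, and trivially if $\Theta_i=0$,
$$\Pr\{Y_i<\varepsilon\Theta_i/8\}\le\frac{16}{\varepsilon(k-1)}\le\frac\varepsilon4.$$

Let $\mathcal X'$ be the safe members that were not dropped. Call $i$ *good* if $i\in\mathcal X'$, $r_i$ is padded, $Y_i\ge\varepsilon\Theta_i/8$, and no pair $s_j,r_i$ with $j\in\mathcal E_i$ is cut early. Each $i$ is good with probability at least $1-\varepsilon/2-O(k\delta)\ge1-\varepsilon$. We construct a plan with active set $\mathcal X'$ that certifies every good $i$.

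**The lists.** Put $c_0=(\delta/(2\sqrt d))^\alpha$ and $K_0=k+\lceil k/c_0\rceil$. Break ties in a fixed order. Each cell $v$ lists three kinds of transmissions, the last two chosen from the root downward:

1. the $K_0$ most powerful members of $\mathcal X'$ with sender in $v$;
2. every offered $j$ with $h(s_j,v)<2\operatorname{diam}(v)/\delta$, where $h(s_j,v)$ is the common value of $h(s_j,r)$ for $r\in v$;
3. among the offered $j$ with $\operatorname{dist}(s_j,v)\ge\operatorname{diam}(v)$, the $K_0$ with the largest $P_j\operatorname{dist}(s_j,v)^{-\alpha}$.

When fewer than $K_0$ qualify, all are taken. Both rules of a plan hold. An offered $j$ is of the first kind in the cell of side $h(s_j,v)$ that contains $s_j$. That cell is a sibling of $v$ or of an ancestor of $v$. The second kind thus comes from $O(\log(1/\delta))$ cells, and $K=O(K_0\log(1/\delta))$ suffices.

**Unlisted strong interferers.** Let $i$ be good. Suppose $j\in\mathcal E_i\cap\mathcal X'$ is not listed at the leaf of $r_i$. We claim that $K_0$ members $j'$ of $\mathcal X'$ satisfy $a_{j'i}\ge c_0a_{ji}$. Put $h=h(s_j,r_i)\le|s_j-r_i|/\delta$. There are two cases.

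- Suppose $j$ is not listed at the cell of side $h$ containing $s_j$. That cell holds $K_0$ senders of at least the same power. They lie within $2\sqrt d\,h$ of $r_i$, which gives the claim.
- Otherwise, $j$ is offered to some cell $v\ni r_i$ and is not listed there. It is not of the second kind, so $|s_j-r_i|\ge\delta h\ge2\operatorname{diam}(v)$. It therefore competed for the third kind and lost to $K_0$ others. Each of them has
$$a_{j'i}\ge2^{-\alpha}P_{j'}\operatorname{dist}(s_{j'},v)^{-\alpha}\ge2^{-\alpha}a_{ji}\ge c_0a_{ji}.$$

At least $k/c_0$ of these $j'$ lie outside $\mathcal E_i$. By (5), $a_{ji}\le\Theta_i/k$. In particular $j\ne i$, so $i$ is listed at the leaf of $r_i$. Moreover, the unlisted members of $\mathcal X'$ cause total interference at most $2\Theta_i$ at $r_i$.

**Certification.** By Lemma 2, rounded gains overstate the interference of the unlisted members by at most $C\delta\Theta_i$. For members of $\mathcal E_i$, this uses that they are not cut early from $r_i$. Passing from $F$ to $\hat F$ adds another $C\delta\Theta_i$. The interference term in (4) is therefore at most
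$$\sum_{j\in\mathcal X'\setminus\{i\}}a_{ji}+C\delta\Theta_i\ \le\sum_{j\in\mathcal X\setminus\{i\}}a_{ji}-Y_i+C\delta\Theta_i\ \le\sum_{j\in\mathcal X\setminus\{i\}}a_{ji}.$$
Since $\mathcal X$ is $\beta$-feasible, $i$ is certified. This proves (b). ∎

## Appendix F: Proof of Proposition 2

Feasibility and the work per round are immediate. Write $R^*=R^*(\mathcal S')$, and let $\mathbf x^*$ attain it. Put $\mathbf x=(1-\varepsilon/4)\mathbf x^*+(\varepsilon/4)\mathbf x^\circ$. Then $\mu_nx_n\ge(1+5\kappa)\lambda_n$, so
$$(1+\kappa)^2\lambda_n\le(1-\kappa)^2\mu_nx_n,\qquad\boldsymbol\mu\cdot\mathbf x\ge(1-\varepsilon/4)R^*. \tag{13}$$

For $t\ge L$, let $t'$ be the start of the previous frame, so that $t-t'\le2L-1$. By Proposition 1, conditionally on the history before round $t'$,
$$\mathbb E\big[(\mathbf y(t')+\mathbf w(t'))\cdot\mathbf S(t)\big]\ge(1-\kappa)\,(\mathbf y(t')+\mathbf w(t'))\cdot\mathbf x. \tag{14}$$

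**Drift.** Take the Lyapunov function $V(t)=\sum_ny_n(t)/(\xi\mu_n)$. By (13), $(1+\kappa)\lambda_n\le\mu_n\le1$, so each debt changes by at most 1 per round. In particular, $V(L)\le2N/\xi$.

We use $e^z-1\le ze^z$ and $1-e^{-z}\ge ze^{-z}$ for $z\ge0$. Given the past and $\mathbf S(t)$,
$$\mathbb E[y_n(t+1)-y_n(t)]\le\xi\,y_n(t)\big(e^\xi(1+\kappa)\lambda_n-e^{-\xi}\mu_nS_n(t)\big).$$
The ratio $y_n(t)/y_n(t')$ lies between $e^{-(2L-1)\xi}$ and $e^{(2L-1)\xi}$, and $2L\xi=\kappa/2$. Hence
$$\begin{aligned}\mathbb E[V(t+1)-V(t)]&\le\mathbb E\sum_ny_n(t')\Big(\frac{(1+\kappa)^2\lambda_n}{\mu_n}-(1-\kappa)S_n(t)\Big)\\&\overset{(a)}\le(1-\kappa)\,\mathbb E\big[\mathbf y(t')\cdot((1-\kappa)\mathbf x-\mathbf S(t))\big]\\&\overset{(b)}\le(1-\kappa)\,\mathbb E\big[\mathbf w(t')\cdot(\mathbf S(t)-(1-\kappa)\mathbf x)\big],\end{aligned} \tag{15}$$
where (a) uses (13) and (b) uses (14).

**Fairness.** The last expression is at most $N$, so $\mathbb E V(T)\le2N/\xi+NT$. It follows that $\mathbb E e^{\xi D_n(T)}\le N(T+2)/\lambda_{\min}$. By Jensen's inequality, for $T\ge T_0$,
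$$\mathbb E D_n(T)\le\frac{4L}{\kappa}\log\frac{N(T+2)}{\lambda_{\min}}\le\kappa\lambda_nT.$$
By the definition of $D_n$, this is the first claim.

**Reward.** Sum (15) over $t$ and use $V(T)\ge0$. This gives
$$\sum_{t=L}^{T-1}\mathbb E[\mathbf w(t')\cdot\mathbf S(t)]\ge(1-\kappa)\sum_{t=L}^{T-1}\mathbb E[\mathbf w(t')\cdot\mathbf x]-\frac{3N}\xi. \tag{16}$$

For $t'\ge1$, apply Hoeffding's inequality with a union bound over the value of $H_n(t')$. With probability at least $1-2/t'^2$,
$$0\le w_n(t')-\mu_n\le\sqrt{6\log T/H_n(t')}.$$
The upper bound is read as infinite when $H_n(t')=0$, so the statement also holds at $t'=0$. The failure probabilities sum to $O(1)$ per arm over all rounds $t$.

At the $l$-th pull of arm $n$, we have $H_n(t')\ge l-2L$. Bounding the first $2L$ pulls by 1 each gives
$$\sum_{t=L}^{T-1}\mathbb E[(w_n(t')-\mu_n)S_n(t)]\le2L+2\sqrt{6T\log T}+O(1).$$
Combining these bounds with (13) and (16), the expected total reward is at least
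$$(1-\varepsilon/2)\,T R^*-O\big(NL/\kappa+N\sqrt{T\log T}\big).$$
Since $R^*\ge N\lambda_{\min}$, the error term is at most $\varepsilon TR^*/2$ for $T\ge T_0$. ∎
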